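# Approximation Algorithms and Lower Bounds for Dynamic Connected Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a minimum weight connected dominating set can be approximated while edges are inserted and deleted. The graph has $n$ vertices, degrees at most Δ, and fixed vertex weights in $[1,W]$. We give a deterministic algorithm with ratio $\ln\Delta+\ln\ln\Delta+O(1)$ and amortized update time $\tilde O(\min\{n,\Delta^2W\})$. For unit weights the ratio is $\ln\Delta+O(1)$ and the time is $\tilde O(\Delta)$. The amortized number of changes to the solution is polylogarithmic in $\Delta W$.

Under the Strong Exponential Time Hypothesis (SETH), the linear dependence on $n$, on $W$, and (for unit weights) on Δ cannot be improved by a polynomial factor. For weighted graphs we also determine the order of the best ratio that faster algorithms can achieve. Ratio $3(\Delta+1)$ is attainable in $O(\log^4 n)$ amortized time. Under SETH, polynomial preprocessing and update time $O(n^{1-\delta})$ force ratio $\Omega(\Delta)$, even when Δ is a constant.

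## 1 Introduction

A *connected dominating set* (CDS) of a connected graph is a set of vertices that induces a connected subgraph and meets the closed neighborhood of every vertex. In the *dynamic connected dominating set problem*, edges are inserted and deleted one at a time, and after each update we must hold a CDS of nearly minimum weight. We measure the approximation ratio, the time per update, and the *recourse*, which is the number of vertices that enter or leave the solution.

For a fixed graph, Guha and Khuller [7] obtained ratio $\ln\Delta+3$ with unit weights and $3\ln n$ with general weights. They also singled out the maintenance of the set under changes of topology as an issue for wireless networks. Hjuler, Italiano, Parotsidis and Saulpic [10] later maintained an $O(\log n)$ approximation for unit weights in $\tilde O(\Delta)$ time per update.

This leaves two questions. Can one maintain the ratio that is achievable for a fixed graph? And what is possible when vertices have weights? We answer both.

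### 1.1 Our Results

We present two deterministic algorithms. All times in the table are amortized, and $\tilde O$ hides factors polynomial in $\log(nW)$.

| Algorithm | Weights | Ratio | Update time | Recourse |
|---|---|---|---|---|
| I | arbitrary | $3(\Delta+1)$ | $O(\log^4 n)$ | $O(1)$, worst case |
| II | $[1,W]$ | $\ln\Delta+\ln\ln\Delta+O(1)$ | $\tilde O(\min\{n,\Delta^2W\})$ | $O(\log^5(\Delta W))$, amortized |
| II | unit | $\ln\Delta+O(1)$ | $\tilde O(\Delta)$ | $O(\log^4\Delta)$, amortized |

The ratio of Algorithm II is optimal up to an additive $O(\ln\ln\Delta)$ unless P = NP, even for a fixed graph [5]. For a fixed weighted graph, the best published ratios we know of are $(1.35+\epsilon)\ln n$ [8] and $2H(\Delta)$ [18]. We know of no earlier fully dynamic algorithm for the weighted problem.

Our main lower bound (Theorem 4.2) shows that the first two rows are essentially the only options for weighted graphs. Under SETH, ratio $c\Delta$ cannot be maintained in $O(n^{1-\delta})$ time per update. The constant $c>0$ depends only on δ and on the exponent of the preprocessing time. The bound holds for every fixed Δ and with $W\le n$. Thus any polynomial saving over Algorithm II raises the ratio from about $\ln\Delta$ to order Δ, which Algorithm I already achieves in polylogarithmic time.

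Both weights and connectivity are needed for this jump. Without weights, the last row of the table applies. Without connectivity, Solomon and Uzrad [14] maintain a weighted dominating set of ratio $(1+\epsilon)\ln\Delta$ in $\tilde O(\Delta)$ time. We also show that the last row has essentially optimal update time (Theorem 4.3). That result adapts a set cover bound of Abboud et al. [1].

We leave open whether Algorithm II can be given worst case bounds, whether its $\ln\ln\Delta$ term can be removed, and whether $\Delta^2W$ can be replaced by $\Delta W$.

### 1.2 Preliminaries

The vertex set $V$ and the weights $w:V\to[1,W]$ are fixed, and arithmetic on weights has unit cost. The graph $G$ starts with no edges, and its degrees never exceed a known bound $\Delta\ge2$. We write $N[P]$ for the set of vertices in or adjacent to $P$.

The graph may be disconnected. A CDS of $G$ is then a set that meets every component $C$ in a CDS of $C$. Any superset of a CDS is a CDS. We write $OPT$ for a minimum weight CDS of the current graph and $opt$ for its weight. Note that $n\le(\Delta+1)\,opt$.

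We use the pieces of Guha and Khuller [7]. For $Y\subseteq V$, a vertex outside $N[Y]$ is *white*. A *piece* of $Y$ is a single white vertex or the vertex set of a component of $G[Y]$. Pieces are disjoint, and every piece $P$ satisfies

$$N[P]\cap Y\subseteq P. \tag{1}$$

A component $C$ of $G$ is *finished* by $Y$ if $Y\cap C$ is a CDS of $C$. In that case $Y\cap C$ is the only piece in $C$. Pieces in unfinished components are *open*, and $\pi(Y)$ denotes their number. Every white vertex is an open piece.

**Lemma 1.1** *For every open piece $P$ of $Y$, the set $N[P]$ contains a vertex of $OPT\setminus Y$. Each vertex lies in $N[P]$ for at most $\Delta+1$ pieces $P$.*

**Proof:** Since $OPT$ is dominating, it meets $N[P]$. If $P$ is white, then $N[P]$ misses $Y$ and we are done. Otherwise let $C$ be the component of $G$ containing $P$. If $OPT$ missed $N[P]\setminus P$, the connected set $OPT\cap C$ would lie in $P$, and $C$ would be finished. So $OPT$ meets $N[P]\setminus P$, which misses $Y$ by (1). For the second claim, the pieces with $x\in N[P]$ are disjoint and all meet $N[x]$. □

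We use the following result of Holm, de Lichtenberg and Thorup [11]. Starting from a graph with no edges, a minimum spanning forest can be maintained deterministically in $O(\log^4n)$ amortized time per insertion or deletion. When the edges are strictly ordered, the forest is unique, and one insertion or deletion changes it by at most two edges.

### 1.3 Applications and Related Work

A CDS serves as the relay backbone of a wireless network. Weights express how costly it is for a station to relay, edge updates record links that appear and fail, and recourse counts the stations that must change roles.

Bukov and Solomon [4] study dynamic dominating sets in sparse graphs. Doron-Arad, Gal and Naor [6] study dominating sets and CDS in an incremental model.

Several of our ingredients are borrowed. Connecting a dominating set by a spanning forest is standard. Spending greedily to reduce the cost of a simple completion is the relative greedy principle of Zelikovsky [17]. Price levels and lazy partial rebuilding come from dynamic set cover [1, 3, 14, 15]. The new ingredient in Algorithm II is a system of tokens that turns connectivity into a covering problem in which an edge update disturbs few elements.

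The lower bounds use the distributed PCP method [2] and a protocol of Rubinstein [13]. The new step there is to encode a query in the components formed by the light vertices, which keeps all degrees constant.

## 2 Algorithm I

The first algorithm turns any linear order on $V$ into a CDS that uses few late vertices. The order is given by keys, with ties broken by vertex name.

Let $f(v)$ be the first vertex of $N[v]$. If $f(v)\ne v$, call $\{v,f(v)\}$ a *parent edge*. Each vertex has at most one parent edge leading to an earlier vertex, so the parent edges form a forest.

Order the edges as follows. Parent edges come first, sorted by name. The others are sorted by their later endpoint, and then by their earlier endpoint. Let $F$ be the minimum spanning forest for this order. It contains all parent edges, and we call its other edges *links*. The output is

$$S=\{f(v):v\in V\}\ \cup\ \{\text{endpoints of links}\}.$$

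**Lemma 2.1** *The set $S$ is a CDS. For every prefix $Y$ of the order, at most $\pi(Y)$ links have an endpoint outside $Y$, and $|S\setminus Y|\le3\pi(Y)$.*

**Proof:** A vertex $v\notin S$ is a leaf of $F$, attached to $f(v)\in S$. Removing these leaves keeps each tree of $F$ connected, so $S$ is a CDS.

Let $G_Y$ be the spanning subgraph formed by the parent edges and the edges inside $Y$. Its edges precede all others. A vertex that lies in no piece of $Y$ has a parent edge into $Y$, so every component of $G_Y$ contains a piece. In a component of $G$ with $t$ pieces, $F$ therefore has at most $t-1$ edges outside $G_Y$. Finished components have $t=1$, so there are at most $\pi(Y)$ such edges in all.

Finally, $f(v)\notin Y$ only if $v$ is white. Hence $|S\setminus Y|\le\pi(Y)+2\pi(Y)$. □

**Implementation Issues:** We keep each $N[v]$ in a heap, maintain $F$ by [11], and count for each vertex its reasons for being in $S$. An update of the edge $uv$ can change $f$ only at $u$ and $v$. It therefore inserts, deletes or repositions $O(1)$ edges, takes $O(\log^4n)$ amortized time, and changes $S$ by $O(1)$ vertices. Changing the key of one vertex repositions $O(\Delta)$ edges and takes $O(\Delta\log^4n)$ amortized time.

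**Theorem 2.2** *With the vertices ordered by weight, Algorithm I maintains a CDS of weight at most $3(\Delta+1)\,opt$. Its amortized update time is $O(\log^4n)$ and its worst case recourse is $O(1)$.*

**Proof:** For $\theta\ge0$, the set $Y_\theta=\{v:w(v)\le\theta\}$ is a prefix. Lemmas 2.1 and 1.1 give $|S\setminus Y_\theta|\le3(\Delta+1)|OPT\setminus Y_\theta|$. Integrating over θ gives the ratio. The other bounds were shown above. □

Algorithm II will change many keys at once. The next lemma bounds the net effect on $S$.

**Lemma 2.3** *Suppose two orders on the same graph have a common prefix $Y$ and agree on it. Then their outputs differ in $O(\pi(Y))$ vertices.*

**Proof:** The two functions $f$ agree except at white vertices, of which there are at most $\pi(Y)$. So the two graphs $G_Y$ differ in at most $2\pi(Y)$ edges, and their common edges are ordered alike. Their minimum spanning forests thus differ in $O(\pi(Y))$ edges. By Lemma 2.1, each $F$ has at most $\pi(Y)$ further edges. □

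## 3 Algorithm II

The second algorithm buys a set $X$ of vertices, moves them forward in the order, and lets Algorithm I do the rest. Put $J=\lfloor\log_2W\rfloor$. For each *scale* $j\in\{0,\dots,J\}$ let

$$L_j=\{v:w(v)<2^j\}.$$

Lemma 2.1 suggests that each open piece of $X\cup L_j$ will cost $O(2^j)$. We therefore choose $X$ to merge pieces at all scales together. The pieces of $X\cup L_j$ change whenever $X$ does, so we represent each by a part of it that does not depend on $X$.

**Tokens.** A *token* is a pair $(v,j)$ of a vertex and a scale. Its *home* is a piece of $L_j$, defined as follows. If $v\notin N[L_j]$, the home is $\{v\}$. Otherwise it is the component of $G[L_j]$ containing the lightest vertex of $N[v]$. If $v$ lies in a piece $P$ of $X\cup L_j$, then in both cases the home of $(v,j)$ is contained in $P$.

A set $A$ of tokens *marks $X$ at scale $j$* if every piece of $X\cup L_j$ that lies in a component not finished by $L_j$ contains a vertex $v$ with $(v,j)\in A$. In that case $\pi(X\cup L_j)$ is at most the number of tokens of scale $j$ in $A$.

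**Levels.** Let $q=20\lceil\log_2\Delta\rceil$ and $\epsilon=2^{1/q}-1$. Then $\epsilon\le1/20$ and $\epsilon=\Theta(1/\log\Delta)$. Level $i$ has *price* $p_i=2^{i/q}$. For every $t>0$,

$$\sum_{i:\,p_i\le t}\epsilon p_i\le2t. \tag{2}$$

The levels are the integers from $i_0$ to $i_1=q(J+3)$, where $i_0$ is the largest integer with $p_{i_0}\le1/((\Delta+1)(J+1))$. There are $\Lambda=O(\log\Delta\cdot\log(\Delta W))$ levels.

Scale $j$ is *active* at level $i$ if $p_i\le2^{j+3}$. Let $\tau_i(x)$ be the number of active scales $j$ with $2^j\le w(x)$. An interval $[a,b]$ contains at most $b/a$ powers of two, so

$$\tau_i(x)\le8w(x)/p_i. \tag{3}$$

Level $i$ stores a token set $A_i$ and a vertex set $X_i$. The set $A_{i_0}$ always consists of all tokens. We write $X_{<i}$ and $X_{\le i}$ for the corresponding unions, and $X$ for the union over all levels.

**Pass at level $i$**

Step 1. Let $\mathcal H$ be the set of pairs $(H,j)$ such that $H$ is an open piece of $L_j$ and is the home of some token $(v,j)\in A_i$. Say that $x$ *reaches* $(H,j)$ if $x\in N[H]$ and $w(x)\ge2^j$.

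Step 2. Set $X_i=\emptyset$. Examine, once each, the vertices that reach some pair. If $x$ reaches at least $w(x)/p_i+\tau_i(x)$ pairs still in $\mathcal H$, add $x$ to $X_i$ and remove all those pairs from $\mathcal H$.

Step 3. Form a token set $B_i$. For each remaining pair $(H,j)$, include one token $(v,j)$ with $v\in H$. For each $x\in X_i$, include $(x,j)$ for the $\tau_i(x)$ active scales with $2^j\le w(x)$.

Step 4. Replace $A_{i+1}$ by the tokens of $B_i$ whose scale is active at level $i+1$. The other tokens of $B_i$ *expire*.

For the most recent pass at level $i$, let $a_i$ be the size of $A_i$ at that time, $r_i$ the number of remaining pairs, and $e_i$ the number of expired tokens. Put $a_{i_1+1}=0$. Let $u_i$ be $4(J+1)$ times the number of updates since that pass. Level $i$ is *stale* if

$$u_i>\epsilon^2\Big(a_i+\frac n{\Delta W}\Big).$$

**The order.** A vertex $v$ with $\lfloor\log_2w(v)\rfloor=j$ has as its key the minimum of $q(j+3)+\frac12$ and all levels $i$ with $v\in X_i$. We run Algorithm I with these keys and output its set $S$.

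Initially we run the passes at all levels in increasing order. Updates are handled as follows.

**Update of the edge $uv$**

Step 1. Take $u$, $v$, and the lightest vertices of $N[u]$ and $N[v]$ before the update. The at most $4(J+1)$ tokens on these vertices are the *tokens of the update*. Add to each $A_i$ those whose scale is active at level $i$. Give the update to Algorithm I.

Step 2. If some level is stale, let $i$ be the least one and *rebuild from $i$*: run the passes at levels $i,i+1,\dots,i_1$, and give the changed keys to Algorithm I.

Step 3. Report the net change in $S$.

No level is stale after an update. The definitions also give

$$|B_i|\le a_i-\frac{w(X_i)}{p_i},\qquad a_{i+1}\le|B_i|-e_i+u_i. \tag{4}$$

The first inequality holds because each chosen $x$ removes at least $w(x)/p_i+\tau_i(x)$ pairs and contributes $\tau_i(x)$ tokens. The second holds because, since the last pass at level $i$, the set $A_{i+1}$ has changed only by gaining tokens of updates.

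**Lemma 3.1** *Let scale $j$ be active at level $i$. Then $A_i$ marks $X_{<i}$ at scale $j$. Moreover $B_i$, together with the tokens of all updates since the last pass at level $i$, marks $X_{\le i}$ at scale $j$.*

**Proof:** The set $A_{i_0}$ marks every set. Whenever $X_{<i}$ changes, $A_i$ is replaced. It therefore suffices to check that passes and updates preserve marking.

*Passes.* Suppose $A_i$ marks $X_{<i}$ at scale $j$. Let $P$ be a piece of $X_{\le i}\cup L_j$ in a component not finished by $L_j$. If $P$ contains some $x\in X_i\setminus L_j$, then $(x,j)\in B_i$.

Otherwise $P$ is also a piece of $X_{<i}\cup L_j$, so it contains the vertex of a token $(v,j)\in A_i$. The home $H$ of this token is open and lies in $P$. Had some $x\in X_i$ removed $(H,j)$, we would have $x\in N[P]\setminus L_j$, and so $x\in P$ by (1). We have excluded this. Hence $(H,j)$ remains, and its token in $B_i$ lies in $P$.

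*Updates.* Suppose a token set marks a set $Z$ at scale $j$ before $uv$ is updated. Let $P$ be a piece of $Z\cup L_j$ after the update, in a component not finished by $L_j$. If $P$ contains $u$ or $v$, it receives a token.

Otherwise no edge at $P$ has changed, so $P$ was a piece before the update. If its old component $C$ was not finished by $L_j$, then $P$ already has a token. If $C$ was finished by $L_j$, the update must have touched $C$, say $u\in C$. Then $P$ was the only piece in $C$, so it contains $L_j\cap C$. This set dominated $u$, so it contains the lightest vertex of the old $N[u]$, which receives a token. □

The next lemma compares an old pass with the current optimum. Put

$$c_i(x)=\min\Big\{(\Delta+1)\tau_i(x),\ \frac{w(x)}{p_i}+\tau_i(x)\Big\}.$$

**Lemma 3.2** *For every level $i$, we have $r_i\le u_i+\sum_{x\in OPT}c_i(x)$.*

**Proof:** At the end of the pass, each vertex $x$ reached at most $c_i(x)$ remaining pairs. The first bound in $c_i(x)$ is Lemma 1.1, applied at each scale. The second holds because $\mathcal H$ only shrinks during Step 2.

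Let $D$ be the set of endpoints of edges updated since the pass. Fix a scale $j$ and consider the remaining pairs $(H,j)$. At most $|D|$ of the sets $H$ meet $D$. Every other $H$ is still a piece of $L_j$, with the same $N[H]$. If such an $H$ is no longer open, its component contains a vertex of $D$ and no other piece. So there are at most $|D|$ of these as well.

Over all scales, the two kinds of exceptions number at most $2|D|(J+1)\le u_i$. By Lemma 1.1, every other remaining pair is reached by a vertex of $OPT$. It was reached by the same vertex at the time of the pass. □

**Theorem 3.3** *Let $h=\min\{J+1,\log_2(\Delta+1)\}$. After every update, $S$ is a CDS of weight at most $(\ln\Delta+\ln h+O(1))\,opt$. The ratio is thus $\ln\Delta+\ln\ln\Delta+O(1)$ in general, and $\ln\Delta+O(1)$ for unit weights.*

**Proof:** Define

$$\Phi=\sum_i\epsilon p_ia_i,\qquad E=\sum_ip_iu_i,\qquad \chi=\sum_iw(X_i),\qquad Q=\sum_{x\in OPT}\sum_i\epsilon p_ic_i(x).$$

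No level is stale and all prices are at most $8W$. So (2) gives

$$E\le\epsilon\Phi+16\epsilon n/\Delta=\epsilon\Phi+O(opt). \tag{5}$$

*Bounding $w(S)$ by Φ.* Fix a scale $j$, and let $i=q(j+3)$ be the last level at which it is active. The vertices of key at most $i$ form the prefix $Z_j=X_{\le i}\cup L_j$. The tokens of scale $j$ in $B_i$ are exactly those that expire, so Lemma 3.1 gives $\pi(Z_j)\le e_i+u_i$.

A vertex outside $X$ with weight in $[2^j,2^{j+1})$ is outside $Z_j$. By Lemma 2.1, the vertices of this kind in $S$ weigh at most $6\cdot2^j(e_i+u_i)\le p_i(e_i+u_i)$. Hence

$$w(S)\le\chi+\sum_ip_ie_i+E.$$

By (4), $w(X_i)+p_ie_i\le p_i(a_i-a_{i+1})+p_iu_i$. We sum by parts, using $p_i-p_{i-1}\le\epsilon p_i$ and $p_{i_0}a_{i_0}\le n/(\Delta+1)\le opt$. This gives $\chi+\sum_ip_ie_i\le opt+\Phi+E$. Together with (5),

$$\max\{\chi,\ w(S)\}\le(1+2\epsilon)\Phi+O(opt). \tag{6}$$

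*Bounding Φ by $Q$.* By (3), $|B_i|\le r_i+8w(X_i)/p_i$. With (4) and Lemma 3.2 we obtain

$$a_{i+1}\le\sum_{x\in OPT}c_i(x)+2u_i+\frac{8w(X_i)}{p_i}.$$

Multiply by $\epsilon p_{i+1}=(1+\epsilon)\epsilon p_i$ and sum over $i$. Using (5), (6) and $\epsilon\le1/20$,

$$\Phi\le\epsilon\,opt+(1+\epsilon)(Q+2\epsilon E+8\epsilon\chi)\le(1+\epsilon)Q+10\epsilon\Phi+O(opt).$$

Solving for Φ and applying (6) yields

$$w(S)\le(1+O(\epsilon))\,Q+O(opt). \tag{7}$$

*Bounding $Q$.* Fix $x\in OPT$, write $w=w(x)$, and let $p^*=w/((\Delta+1)h)$. Levels with $p_i>8w$ have $c_i(x)=0$.

By (2), the levels with $p_i\le p^*$ contribute at most

$$(\Delta+1)\sum_{p_i\le p^*}\epsilon p_i\tau_i(x)\le2(\Delta+1)\sum_{j:\,2^j\le w}\min\{p^*,2^{j+3}\}.$$

The last sum is at most $(J+1)p^*$. It is also at most $(6+\log_2(w/p^*))p^*$, because the terms below $p^*$ form a geometric series. So it is $O(hp^*)$, and these levels contribute $O(w)$.

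For the levels with $p^*<p_i\le8w$ we use $c_i(x)\le w/p_i+\tau_i(x)$. By (2), the terms $\tau_i(x)$ contribute at most $2\sum_{j:\,2^j\le w}2^{j+3}\le32w$. The terms $w/p_i$ contribute $\epsilon w$ per level, and there are at most $1+\ln(8(\Delta+1)h)/\ln(1+\epsilon)$ such levels.

Since $\epsilon/\ln(1+\epsilon)\le1+\epsilon$, we get $Q\le((1+\epsilon)\ln(\Delta h)+O(1))\,opt$. As $\epsilon\ln(\Delta h)=O(1)$, the theorem follows from (7). □

**Implementation Issues:** Suppose that for each token of $A_i$ we know its home $H$, whether $H$ is open, and the list $N[H]$. Inverting these lists gives the pairs that each vertex reaches. A pass then takes time nearly linear in $|A_i|$ plus the total length of the lists of the distinct pairs. It remains to supply the lists and to count the rebuilds.

**Theorem 3.4** *After $\tilde O(n)$ preprocessing, Algorithm II has amortized recourse $O(\log^3\Delta\cdot\log(\Delta W)\cdot\log(2W))$ and amortized update time $\tilde O(\min\{n,\Delta^2W\})$. For unit weights the amortized update time is $\tilde O(\Delta)$.*

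**Proof:** Consider $T$ updates. Call $|A_i|$ the *size* of a rebuild from $i$. Since level $i$ is stale, the size is at most $a_i+u_i\le2u_i/\epsilon^2$. A rebuild resets $u_i$, so for fixed $i$ these values $u_i$ sum to at most $4(J+1)T$. The total size of all rebuilds is therefore

$$O(\Lambda(J+1)T/\epsilon^2). \tag{8}$$

*Recourse.* A rebuild from $i$ does not affect keys smaller than $i$. The vertices with those keys form the prefix $Y=X_{<i}\cup L_j$, where $j$ is the least scale active at level $i$. By Lemma 3.1, $\pi(Y)\le|A_i|$. By Lemma 2.3, the rebuild changes $S$ by $O(|A_i|)$ vertices. The edge update itself changes $O(1)$ vertices. The recourse bound now follows from (8).

*Time in Algorithm I.* A chosen vertex removes more pairs than it contributes tokens. So in a rebuild, each pass has at most as many tokens as the size of the rebuild, and the same bound holds for the total number of vertices chosen. In the initial edgeless graph, $x$ reaches at most $\tau_i(x)$ pairs, so nothing is chosen. Each key change comes from choosing a vertex or discarding an earlier choice. By (8) there are $\tilde O(T)$ key changes, which take $\tilde O(\Delta T)$ time.

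*Time in the passes.* By (8), all passes together process $\tilde O(T)$ tokens. We give three implementations and use the best one for the given parameters.

(a) With unit weights the only scale is 0, and $L_0=\emptyset$. Every home is a single white vertex, so a token takes $\tilde O(\Delta)$ time.

(b) At each rebuild, compute the pieces of all the sets $L_j$ and their neighborhoods from scratch. The lists have total length $O(n\Delta)$ per scale, so the rebuild takes $\tilde O(n\Delta)$ time. A rebuild from $i$ requires $u_i>\epsilon^2n/(\Delta W)$, so there are $\tilde O(T\Delta W/n)$ rebuilds. The total time is $\tilde O(\Delta^2WT)$.

(c) For each $j$, maintain a spanning forest of $G[L_j]$ by [11]. Store its trees as Euler tour trees [9] on deterministic balanced search trees, with one designated occurrence of each vertex. At each search tree node keep, as a sorted list, the union of the sets $N[v]$ over the designated occurrences in its subtree.

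An update causes $O(1)$ links, cuts and changes of a set $N[v]$ per scale. These affect $\tilde O(1)$ nodes, and each list is recomputed from its children in $O(n)$ time. For a home $H$ that is not white, the root holds $N[H]$. Such a home is open exactly when $N[H]$ is smaller than its component of $G$, which we test in $O(n)$ time by searching $F$. So each update and each token takes $\tilde O(n)$ time. □

**Remark:** The proof of Theorem 3.3 also applies if we run each pass once on a fixed graph with $m$ edges. With implementation (b), this computes a CDS of the same ratio in $\tilde O(n+m)$ time.

## 4 Lower Bounds

In the *orthogonal vectors* problem (OV) we are given two families of $M$ subsets of $\{1,\dots,d\}$. We ask whether some set of the first family is disjoint from some set of the second. We assume SETH for randomized algorithms. It implies that for every $\gamma>0$ there is a constant $C$ such that OV with $d\le C\log_2M$ has no bounded-error algorithm running in time $O(M^{2-\gamma})$ [12, 16].

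The bounds below apply even to algorithms that maintain only an estimate of $opt$. Such an algorithm has ratio α if, after each update of a sequence fixed in advance, its estimate lies in $[opt,\alpha\cdot opt]$ with probability at least $2/3$. It may preprocess an arbitrary initial graph.

We use the following theorem of Rubinstein [13], with his block parameter taken to be a large constant. For every $\eta>0$ there is a constant $b$ such that, for all large $d$, set disjointness on $\{1,\dots,d\}$ has a protocol of the following form, computable in time polynomial in $d$.

- Alice holds one set and receives an advice string of $\lfloor\eta d\rfloor$ bits.
- Alice and Bob then draw shared random coins, and Bob, who holds the other set, sends Alice $b$ bits.
- If the sets are disjoint, some advice makes Alice accept for all coins. Otherwise, for every advice, she accepts with probability at most $1/2$.

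A *word* is an element $y\in\Sigma^L$. A *box* is a tuple $Q=(Q_1,\dots,Q_L)$ of subsets of Σ. Their *agreement* is the number of coordinates ℓ with $y_\ell\in Q_\ell$.

**Lemma 4.1** *For all $C>0$ and $0<\gamma<1$ there are an integer $s$ and a number $0<\zeta\le\gamma$ with the following property. Given an OV instance with $d\le C\log_2M$, where $M$ is large, and given $L\le M^\zeta$, we can construct in randomized time $\tilde O(M^{1+3\gamma})$ a list of $M$ words and at most $M^{1+\gamma}$ boxes, with $|\Sigma|\le M^\gamma$, such that:*

*(i) if there is a disjoint pair, some word and box have agreement $L$;*

*(ii) otherwise, with probability at least $1-1/M$, all agreements are less than $s$.*

**Proof:** Pad $d$ to $\lfloor C\log_2M\rfloor$ and take the protocol with $\eta=\gamma/C$. Put $R=\lfloor\gamma\log_2M/b\rfloor$, $\Sigma=\{0,1\}^{bR}$, $\zeta=\gamma/(2b)$ and $s=\lceil5/\zeta\rceil$. For each coordinate, draw independent coins for $R$ runs of the protocol.

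Each set of the second family gives a word, whose ℓth symbol lists Bob's messages in the runs of coordinate ℓ. Each set of the first family, with each advice string, gives a box, in which $Q_\ell$ consists of the symbols that make Alice accept all $R$ runs. The size and time bounds and statement (i) follow directly.

If there is no disjoint pair, a given word and box agree in each coordinate independently with probability at most $2^{-R}\le2M^{-2\zeta}$. They have agreement at least $s$ with probability at most $(2LM^{-2\zeta})^s\le M^{-4}$. A union bound over at most $M^3$ pairs gives (ii). □

For both theorems, fix $0<\delta<1$ and $K\ge2$, and put

$$\gamma=\frac{\delta}{4(K+1)},\qquad N=\lceil M^{1/(K+1)}\rceil.$$

Thus $N^\delta\ge M^{4\gamma}$. Let $C$ be the constant that SETH provides for γ, and take $s$ and ζ from Lemma 4.1. These constants depend only on δ and $K$. By taking the median of $O(\log M)$ independent copies of a dynamic algorithm, we may assume that with high probability all estimates we read are correct.

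### 4.1 Vertex Weighted Graphs

**Theorem 4.2** *Assume SETH. For all $0<\delta<1$ and $K\ge2$ there is a $c>0$ such that the following holds for every fixed $\Delta\ge3$. No algorithm with preprocessing time $O(n^K)$ and amortized update time $O(n^{1-\delta})$ has ratio $c\Delta$ on graphs of maximum degree at most Δ. This holds even if the graph is always connected and every weight is either $1$ or $W$, where $W\le n$.*

**Proof:** Let $c=1/(4s)$, and suppose such an algorithm exists. Apply Lemma 4.1 with $L=\Delta-1$. Divide the words into groups of $N$, repeating words to fill the last group. For each group build the following graph.

A word $y$ has a *heavy* vertex $x_y$, adjacent to $L+1$ *light* vertices $y^0,y^1,\dots,y^L$. The vertices $y^0$ are joined into a path $P_0$. For each $\ell\ge1$ and each symbol σ that occurs in coordinate ℓ, the vertices $y^\ell$ with $y_\ell=\sigma$ are joined into a path $P_{\ell,\sigma}$. Light vertices have weight 1. Heavy vertices have weight $W=(L+1)N$, which is the number of light vertices. The graph is connected and has $n=(L+2)N$ vertices.

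We test each box $Q$ against the group. If for some ℓ there is no path $P_{\ell,\sigma}$ with $\sigma\in Q_\ell$, no word of the group has agreement $L$, and we skip $Q$. Otherwise we do the following.

Step 1. For each ℓ, join the paths $P_{\ell,\sigma}$ with $\sigma\in Q_\ell$ end to end, forming one path $H_\ell$.

Step 2. Append all other paths $P_{\ell,\sigma}$, end to end, to $P_0$.

Step 3. Read the estimate, and delete the inserted edges.

A test takes $O(L|\Sigma|)=O(M^\gamma)$ updates. Light vertices always have degree at most 3, and heavy vertices have degree Δ.

If some word $y$ has agreement $L$ with $Q$, then $x_y$ is adjacent to $P_0$ and to every $H_\ell$. So $x_y$ and the light vertices form a CDS, and $opt\le2W$. The estimate is at most $\Delta W/(2s)$.

Suppose instead that all agreements are less than $s$. Each $H_\ell$ is an open piece of the set of light vertices. By Lemma 1.1 it has a heavy neighbor in $OPT$. A heavy vertex is adjacent to fewer than $s$ of these paths, so

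$$opt\ge\frac{(\Delta-1)W}{s}>\frac{\Delta W}{2s}.$$

The estimates therefore decide the OV instance. The total time is

$$\tilde O\Big(M^{1+3\gamma}+\frac MN\big(N^K+M^{1+2\gamma}N^{1-\delta}\big)\Big)=\tilde O(M^{2-2\gamma}),$$

which contradicts SETH. □

For large fixed Δ, the ratio of Algorithm II is below $c\Delta$. Since $W\le n$, Theorem 4.2 shows that neither $n$ nor $W$ in Theorem 3.4 can be replaced by a smaller power.

### 4.2 Unweighted Graphs

For unit weights we exchange the roles of words and boxes, as in the set cover reduction of [1].

**Theorem 4.3** *Assume SETH. For all $0<\delta<1$ and $K\ge2$ there is a $\zeta>0$ such that no algorithm for unit weights has ratio $n^\zeta$, preprocessing time $O(n^K)$ and amortized update time $O(n^{1-\delta})$. In particular, no algorithm with polynomial preprocessing and logarithmic ratio has update time $\tilde O(\Delta^{1-\delta})$ on all graphs.*

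**Proof:** Apply Lemma 4.1 with $L=\lfloor M^\zeta\rfloor$, and divide the boxes into groups of $N$. The graph of a group has a root, a vertex for each box, and a vertex for each pair $(\ell,\sigma)$. The root is adjacent to all other vertices. A box $Q$ is adjacent to $(\ell,\sigma)$ when $\sigma\in Q_\ell$. As $L|\Sigma|\le M^{2\gamma}\le N$, we have $n=\Theta(N)$.

To test a word $y$, delete the edges from the root to the $L$ vertices $(\ell,y_\ell)$, read the estimate, and restore the edges. If some box has agreement $L$ with $y$, that box and the root form a CDS, so $opt\le2$. If all agreements are less than $s$, no vertex dominates more than $s$ of these $L$ vertices, so $opt\ge L/s$.

For large $M$ we have $2n^\zeta<L/s$, so the estimates decide OV. The total time is

$$\tilde O\Big(M^{1+3\gamma}+\frac{M^{1+\gamma}}N\big(N^K+M^{1+\gamma}N^{1-\delta}\big)\Big)=\tilde O(M^{2-2\gamma}),$$

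which contradicts SETH. The last assertion follows from $\Delta<n$, by applying the first with $\delta/2$. □
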